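# Exact Borel Resummation of Discrete-Time Feature Learning in Wide Deep Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether feature learning in infinite-width networks can be recovered from perturbation theory around a kernel machine. We study tanh and sigmoid networks with at least two hidden layers, trained for finitely many steps of minibatch gradient descent on inputs in general position. The readout is initialized at zero or on the scale of its updates, and we expand the dynamical mean field theory (DMFT) in the feature learning strength $\gamma_0$ about the random-feature limit. This series can diverge factorially. Under an explicit nondegeneracy condition on the lazy trajectory, we prove that it is Borel summable after a Möbius change of variable. Its sum equals the infinite-width limit exactly, for every kernel, response function and prediction. For the logistic loss, the sum continues analytically to every $\gamma_0>0$. For the square loss, it continues up to the first $\gamma_0$ at which a training residual vanishes. With the logistic loss, the condition holds for cyclic single-sample SGD with almost every learning rate schedule, provided there are no more epochs than samples. It holds for any number of steps if arbitrarily weak noise is added to the readout. In these settings the lazy expansion determines the rich regime.

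## 1 Introduction

Very wide networks can be trained in a *lazy* regime, where they behave as kernel machines [3, 4], or in a *rich* regime, where their hidden representations adapt to the task. Two kinds of theory describe this adaptation. The first starts from the kernel machine and computes corrections order by order [5–8]. Its ingredients are Gaussian averages over the untrained network. The second takes a limit in which features move by an amount of order one, and describes them by self-consistent equations for non-Gaussian fields [1, 2, 9].

Bordelon and Pehlevan [1] placed both approaches in one family of dynamical mean field theories (DMFTs), indexed by a feature learning strength $\gamma_0$. They computed the leading correction in $\gamma_0$ and observed that it fails when $\gamma_0$ is large. This leaves a basic question. Does the full expansion contain the rich regime, or does rich training involve effects that no order of perturbation theory can see?

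Bounds on the truncation error cannot decide this, because a function such as $e^{-1/\gamma_0^4}$ is invisible at every order. We decide it for a class of deep networks by reconstructing the exact dynamics from the coefficients.

Our results concern tanh or sigmoid networks with at least two hidden layers, finitely many training steps, and the expansion about the random-feature limit. They assume inputs in general position and a nondegenerate lazy trajectory (Assumptions 1 and 2).

1. We prove that every kernel, response function and prediction is the Borel sum of its lazy expansion, after a Möbius change of variable. There is no exponentially small remainder.
2. We prove that the sum continues analytically to every $\gamma_0>0$ for the logistic loss, and until a residual vanishes for the square loss.
3. We verify the nondegeneracy condition for several training protocols, including multi-epoch SGD. We also show that the series can have zero radius of convergence, so that resummation is needed.

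### 1.1 Related Works

Corrections to kernel dynamics have been organized by Feynman diagrams [5], by the neural tangent hierarchy [6], and by layerwise recursions [7, 8]. These works treat fixed orders of the expansion. Huang and Yau [6] bound the error of the hierarchy truncated at any fixed level, in the scaling where feature learning vanishes with width. The closest precedent is in [1], where the series for a solvable two-layer linear network is shown to converge. We know of no earlier theorem that sums a divergent expansion to the training dynamics of a deep nonlinear network.

The discrete-time infinite-width limit was established by Yang and Hu [2] using Tensor Programs [10], and rederived from a path integral in [1]. Altrock and Dereich [11] give couplings that are uniform over inputs. We use the existence of this limit and study its dependence on $\gamma_0$.

The same question arose in quantum field theory after Dyson's divergence argument [13], and was answered for several models by proving Borel summability [14, 15]. The usual tool is the Nevanlinna–Sokal theorem [16], which requires uniform remainder bounds that we do not have. We work instead on domains like the quadratic domains of Ilyashenko [17], with a change of variable in the spirit of Écalle [18]. The Gevrey estimates in Appendix A are classical [19]. Moving interactions into a density relative to a reference process is standard in rigorous DMFT [20].

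## 2 Problem Setup and Definitions

Fix inputs $\boldsymbol x_1,\dots,\boldsymbol x_M\in\mathbb R^d$ with Gram matrix $K^x_{\mu\nu}=\boldsymbol x_\mu\cdot\boldsymbol x_\nu/d$. The first $P$ carry labels $y_\mu$ and the others are test points. Following [1], the network has $L\ge2$ hidden layers of width $N$:

$$
\boldsymbol h^1_\mu=\frac{\boldsymbol W^0\boldsymbol x_\mu}{\sqrt d},\qquad
\boldsymbol h^{\ell+1}_\mu=\frac{\boldsymbol W^\ell\phi(\boldsymbol h^\ell_\mu)}{\sqrt N},\qquad
f_\mu=\frac{\boldsymbol w^L\cdot\phi(\boldsymbol h^L_\mu)}{\gamma_0N}. \tag{1}
$$

The activation $\phi$ is tanh or the logistic sigmoid. The hidden weights start as independent standard Gaussians. The loss $\mathcal L(f,y)$ is $\frac12(f-y)^2$, or $\log(1+e^{-yf})$ with $y=\pm1$.

Step $t\in\{0,\dots,T-1\}$ uses a fixed nonempty batch $\mathsf b_t\subset\{1,\dots,P\}$ and learning rates $\alpha_{t\mu}>0$:

$$
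\boldsymbol\theta(t+1)=\boldsymbol\theta(t)+\gamma_0^2N\sum_{\mu\in\mathsf b_t}\Delta_{t\mu}\nabla_{\boldsymbol\theta}f_\mu(t),\qquad
\Delta_{t\mu}=-\alpha_{t\mu}\,\partial_f\mathcal L(f_\mu(t),y_\mu). \tag{2}
$$

Put $\eta=\gamma_0^2$ and $\boldsymbol w=\boldsymbol w^L/\gamma_0$. One step adds $\sum_\mu\Delta_{t\mu}\phi(\boldsymbol h^L_\mu)$ to $\boldsymbol w$ and moves the preactivations by order $\eta$. We initialize

$$
\boldsymbol w(0)=\sigma\boldsymbol\epsilon_0+\sum_{\mu\le P}a_\mu\phi(\boldsymbol h^L_\mu(0)),\qquad \sigma\ge0,\quad(\sigma,a)\ne0, \tag{3}
$$

and add noise $\tau\boldsymbol\epsilon_{t+1}$ to $\boldsymbol w$ after step $t$. The $\boldsymbol\epsilon_t$ are independent standard Gaussian vectors, and $\tau=0$ is ordinary training. We expand in $\eta$ with $\sigma,a,\tau$ fixed. This covers two common initializations.

- **Zero readout**, as recommended in [12]. The first step changes only the readout and produces (3) with $\sigma=0$. We start the clock after it. The expansion is then the expansion of this network in its richness.
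- **Gaussian readout**, with $a=0$ and $\sigma>0$. The unit-variance network of [1] at richness $\gamma_*$ is the case $\sigma=1/\gamma_*$, evaluated at $\eta=\gamma_*^2$. The expansion is then in the learning rate of its hidden layers.

**Assumption 1.** The inputs are nonzero and pairwise non-parallel. No input is orthogonal to all the inputs of a batch.

## 3 The Discrete-Time DMFT

Forward passes are indexed by $I=\{0,\dots,T\}\times\{1,\dots,M\}$ and backward passes by $J=\{(t,\mu):t<T,\ \mu\in\mathsf b_t\}$. We write $i=(t_i,\mu_i)$, and $j$ ranges over $J$.

Layer $\ell$ has a centered Gaussian vector $(u^\ell_i)$ with covariance $\Phi^{\ell-1}$. For $\ell<L$ it also has an independent centered Gaussian vector $(r^\ell_j)$ with covariance $G^{\ell+1}$. The single-site fields are

$$
h^\ell_i=u^\ell_i+\eta\sum_{t_j<t_i}C^\ell_{ij}g^\ell_j,\qquad
z^\ell_j=r^\ell_j+\sum_{t_i\le t_j}D^\ell_{ji}\phi(h^\ell_i),\qquad
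g^\ell_j=\dot\phi(h^\ell_j)z^\ell_j, \tag{4}
$$

where

$$
C^\ell_{ij}=A^{\ell-1}_{ij}+\Delta_j\Phi^{\ell-1}_{ij},\qquad
D^\ell_{ji}=B^\ell_{ji}+\eta\,\mathbf 1\{i\in J,\ t_i<t_j\}\Delta_iG^{\ell+1}_{ji}\quad(\ell<L).
$$

The base cases are $\Phi^0_{ii'}=K^x_{\mu_i\mu_{i'}}$ and $A^0=0$. In the last layer $z^L_j=w_{t_j}$, where

$$
w_t=r^L_t+\sum_\mu a_\mu\phi(h^L_{0\mu})+\sum_{t_j<t}\Delta_j\phi(h^L_j),\qquad
r^L_t=\sigma\epsilon_0+\tau(\epsilon_1+\dots+\epsilon_t). \tag{5}
$$

Here the $\epsilon_t$ are standard Gaussians, independent of each other and of $u^L$. Equation (5) has the form (4) and defines $D^L$. The order parameters are

$$
\begin{gathered}
\Phi^\ell_{ii'}=\langle\phi(h^\ell_i)\phi(h^\ell_{i'})\rangle,\qquad
G^\ell_{jj'}=\langle g^\ell_jg^\ell_{j'}\rangle,\qquad
f_i=\langle w_{t_i}\phi(h^L_i)\rangle,\\
A^\ell_{ij}=\frac1\eta\Big\langle\frac{\partial\phi(h^\ell_i)}{\partial r^\ell_j}\Big\rangle,\qquad
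B^\ell_{ji}=\Big\langle\frac{\partial g^{\ell+1}_j}{\partial u^{\ell+1}_i}\Big\rangle\qquad(1\le\ell<L).
\end{gathered} \tag{6}
$$

The errors $\Delta_j$ are given by (2). These equations form a finite recursion: at each time, one runs forward through the layers, computes the errors, and runs backward.

We use the following consequence of the Master Theorem [2, Theorem 7.4], written in the notation of [1] with gradients divided by $\gamma_0$. As $N\to\infty$ with everything else fixed, the empirical kernels and outputs of the network converge almost surely to $\Phi^\ell$, $G^\ell$ and $f$.

### 3.1 The Lazy Trajectory

At $\eta=0$ the preactivations stay at their initial values $u^\ell_\mu$. Training reduces to gradient descent with the initial last-layer kernel $K^L$:

$$
c_t=a+\sum_{s<t}\Delta^0_s\in\mathbb R^P,\qquad
f^0_{t\mu}=\sum_\nu K^L_{\mu\nu}c_{t\nu},\qquad
w^0_t=r^L_t+\sum_\nu c_{t\nu}\phi(u^L_\nu).
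$$

Here $\Delta^0_{s\mu}=0$ outside the batch. Our second assumption involves only this kernel machine.

**Assumption 2.** (a) $\Delta^0_j\ne0$ for all $j\in J$. (b) For each sample $\mu$, the random variables $\{w^0_t:\mu\in\mathsf b_t\}$ are linearly independent.

When $\tau=0$, part (b) says that the vectors $(\sigma,c_t)$ seen by each sample are linearly independent.

**Proposition 1.** Under Assumption 1, Assumption 2 holds in each of the following cases.

1. The loss is logistic and $\tau>0$. The batches and the number of steps are arbitrary.
2. The loss is logistic, $\tau=0$, and the batches cycle through a fixed partition of the training set for at most $P$ epochs. The rates $(\alpha_{t\mu})$ lie outside a null set.
3. The loss is square, $\tau=0$, and training is full-batch at a constant rate $\alpha$, from a zero or Gaussian readout. The training block of $K^L$ has at least $T$ distinct eigenvalues, and $1/\alpha$ is not an eigenvalue. The labels lie outside a null set.

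For batches of size one, case 2 covers almost every learning rate schedule. The proof is in Appendix E.

## 4 The Lazy Expansion Determines Feature Learning

### 4.1 Exact Resummation

Given a formal series $\sum q_n\eta^n$ and $R>0$, substitute $\eta=\lambda/(1+R\lambda)$ and collect powers of $\lambda$. The new coefficients and their Borel transform are

$$
\tilde q_0=q_0,\qquad
\tilde q_n=\sum_{m=1}^n\binom{n-1}{m-1}(-R)^{n-m}q_m,\qquad
\hat q(s)=\sum_{n\ge0}\frac{\tilde q_n\,s^n}{\Gamma(1+n/2)}. \tag{7}
$$

Let $\eta_*=\inf\{\eta>0:\Delta_j(\eta)=0\text{ for some }j\in J\}$. For the logistic loss, $\eta_*=\infty$.

**Theorem 2.** In the setting of Section 2, suppose Assumptions 1 and 2 hold. Let $q(\eta)$ be any order parameter in (6).

(i) There are coefficients $q_n$ and constants $C,\eta_0>0$ such that, for all $K\ge0$ and $0<\eta<\eta_0$,

$$
\Big|q(\eta)-\sum_{n<K}q_n\eta^n\Big|\le C^{K+1}K^{K/2}\eta^K. \tag{8}
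$$

(ii) For every sufficiently large $R$, the series $\hat q$ converges near zero and continues analytically along the positive axis. For $0<\eta<1/R$,

$$
\boxed{\;q(\eta)=\int_0^\infty e^{-\xi}\,\hat q\Big(\frac{\eta\sqrt\xi}{1-R\eta}\Big)\,d\xi\;} \tag{9}
$$

and the integral converges absolutely.

(iii) We have $\eta_*>0$, and $q$ is real analytic on $(0,\eta_*)$. On this interval it is therefore the analytic continuation of (9).

The $q_n$ are the coefficients of ordinary perturbation theory. Each is a finite combination of Gaussian averages at $\eta=0$.

Both analytic continuations can be made explicit. If $F$ is analytic near a segment $[s_0,s]$, Mittag-Leffler summation [21] gives

$$
F(s)=\lim_{\delta\downarrow0}\sum_n\frac{F^{(n)}(s_0)(s-s_0)^n}{n!\,\Gamma(1+\delta n)}.
$$

The reconstruction is thus linear in the coefficients. It uses nothing else about the network, apart from the choice of a large $R$.

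**Corollary 3.** Consider two order parameters, possibly of different networks satisfying Theorem 2. If their lazy expansions agree, then they agree below the smaller of their two values of $\eta_*$. In particular, under the logistic loss, an order parameter whose corrections all vanish is independent of $\gamma_0$.

This follows by using the same $R$ for both. Case 1 of Proposition 1 also reaches noiseless runs of any length.

**Corollary 4.** Under Assumption 1 and the logistic loss, fix any finite training schedule and any $\gamma_0>0$. Every order parameter at $\tau=0$ is the limit, as $\tau\downarrow0$, of its resummed lazy expansion at noise level $\tau$.

### 4.2 Why Depth Makes the Series Summable

Summability requires control at complex $\eta$ with argument close to $\pm\pi/4$. At such values the coefficients in (4) are complex. Multiplied by large Gaussian fields, they push preactivations toward the poles of $\phi$. The proof removes this obstruction in three steps.

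First, depth supplies enough Gaussian directions. The readout differs each time a sample is revisited, and the hidden weights turn these differences into a nondegenerate backward field. The increments of the forward fields above the first layer are then nondegenerate on the single scale $\eta$.

Second, a triangular change of variables moves the dependence on the order parameters out of the activation function and into the density. The activation now depends only on the initial preactivations and on a Gaussian vector multiplied by $\eta$.

Third, we rotate contours. The initial preactivations are correlated with their increments, so they must be rotated too. We rotate them only where $\phi$ has saturated.

Appendix A defines a class of summable functions, and Appendix B shows that the resulting Gaussian averages preserve it. Appendices C and D complete the proof.

### 4.3 The Series Can Diverge

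Choosing $K$ of order $\eta^{-2}$ in (8) gives truncation error $O(e^{-c/\gamma_0^4})$. The factor $K^{K/2}$ cannot be improved in general.

**Proposition 5.** Let $\phi=\tanh$, $a=0$ and $\sigma>0$. Suppose the first batch is a single nonzero input $\mu$ with $\Delta_{0\mu}\ne0$. For $q=\Phi^1_{(1,\mu),(0,\mu)}$, the ratio $|q_n|^{1/n}/\sqrt n$ has a positive limit along even $n$.

This series diverges at every $\gamma_0>0$, although its Borel sum is exact.

## 5 Discussion

For the networks covered here, perturbation theory and the self-consistent DMFT contain the same information. With the logistic loss, the dynamics at every feature learning strength are determined by Gaussian averages in the lazy limit. After a fixed number of steps, there is also no phase transition at any $\gamma_0>0$.

The theorem has several limitations.

- It treats finitely many steps and two saturating activations. It does not cover gradient flow, ReLU, or one hidden layer.
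- The expansion is centered at the random-feature model. The expansion in [1] keeps the variance of $\boldsymbol w^L$ fixed and is centered at the full NTK. There the backward fields of a revisited sample coincide at leading order, and our argument does not apply. We reach the same unit-variance networks along a different path, but do not prove that this other series is summable.
- For the square loss, we do not continue past a vanishing residual.
- We do not track the constants or the numerical conditioning of analytic continuation, and we make no claim of computational efficiency.

# Appendix

Positive constants $C,c$ may change from line to line.

## A A Class of Summable Functions

For $R\ge1$ and small $\delta>0$, define

$$
\mathcal Q_R=\{\eta:\operatorname{Re}\eta^{-1}-|\operatorname{Im}\eta^{-1}|>R\},\qquad
\mathcal W^\pm_\delta=\{0<|\eta|<\delta,\ -\delta<\pm\arg\eta<\tfrac\pi4+\delta\}.
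$$

Put $k(\eta)=\operatorname{Re}\eta^{-2}$. On $\mathcal Q_R$ we have $|\eta|<1/R$ and $|\arg\eta|<\pi/4$. Factoring a difference of squares gives

$$
k(\eta)\ge R/|\eta|,\qquad\text{equivalently}\qquad\cos(2\arg\eta)\ge R|\eta|. \tag{10}
$$

**Definition.** A function $q$ of small $\eta>0$ belongs to $\mathcal S$ if it extends holomorphically to some $\mathcal Q_R$ and has the following properties.

- **(S1)** It has an expansion satisfying (8).
- **(S2)** For every $X>0$ and each sign, there are $\delta>0$ and a bounded holomorphic function $q^\pm$ on $\mathcal W^\pm_\delta$ such that $q-q^\pm=O(e^{-Xk(\eta)})$ on $\mathcal Q_R\cap\mathcal W^\pm_\delta$.

The value of $R$ does not depend on $X$, and it may always be increased. We write $q(0)=q_0$.

### A.1 Basic Properties

**Lemma 6.** Property (S1) is equivalent to the following statement. For all small $\rho$ there is a function $q_\rho$, holomorphic on $|\eta|<\rho$, such that $|q_\rho|\le C$ on this disc and $|q-q_\rho|\le Ce^{-c/\rho^2}$ on $(0,\rho)$. One can also arrange $q_\rho=q_0+O(\rho)$.

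*Proof.* Assume (8), so that $|q_n|\le C^{n+1}n^{n/2}$. The partial sum with $K=\lfloor(2C\rho)^{-2}\rfloor$ has the stated properties.

Conversely, put $\rho_m=2^{-m}\rho_0$, $d_0=q_{\rho_0}$ and $d_m=q_{\rho_m}-q_{\rho_{m-1}}$. Each $d_m$ is bounded on the disc of radius $\rho_m$ and exponentially small on $(0,\rho_m)$. The two-constants theorem gives $|d_m|\le Ce^{-c/\rho_m^2}$ on the disc of radius $\rho_m/2$.

Define $q_n$ as the sum of the $n$th Taylor coefficients of the $d_m$. Let $T_K$ denote truncation below order $K$, and let $m_0$ be the last index with $\eta\le\rho_{m_0}/4$. Then

$$
q-\sum_{n<K}q_n\eta^n=(q-q_{\rho_{m_0}})+\sum_{m\le m_0}(d_m-T_Kd_m)-\sum_{m>m_0}T_Kd_m .
$$

By Cauchy's estimates, the term with index $m$ is at most $Ce^{-c/\rho_m^2}(8\eta/\rho_m)^K$. The first term obeys this bound with $m=m_0$. Summing over $m$ gives (8). ∎

**Lemma 7.** Let $q\in\mathcal S$. After shrinking $\delta$, the series $\sum q_n\eta^n$ is asymptotic to $q^\pm$ uniformly in $\mathcal W^\pm_\delta$, and to $q$ uniformly in $\mathcal Q_R$. If $q_0=0$, then $q/\eta\in\mathcal S$.

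*Proof.* The function $q^\pm-\sum_{n<K}q_n\eta^n$ is bounded on $\mathcal W^\pm_\delta$ and is $O(\eta^K)$ on the positive axis. Apply the two-constants theorem on $\mathcal W^\pm_\delta\cap\{\rho/2<|\eta|<2\rho\}$. By scale invariance, the function is $O(|\eta|^{cK})$ on $\mathcal W^\pm_{\delta/2}$, with $c$ independent of $K$. Since $K$ is arbitrary, the expansion holds there to all orders.

By (10), $q-q^\pm$ vanishes to all orders, so the expansion also holds for $q$.

If $q_0=0$, then $q^\pm/\eta$ is bounded and $|\eta|^{-1}e^{-Xk}\le e^{-(X-1)k}$. This gives (S2) for $q/\eta$. Shifting the index in (8) gives (S1). ∎

### A.2 Summation

**Proposition 8.** Every $q\in\mathcal S$ satisfies Theorem 2(ii).

*Proof.* Take $R$ strictly larger than the value in the definition of $\mathcal S$. Write $\lambda=\eta/(1-R\eta)$ and $\omega=\lambda^{-2}$. The map $\eta=1/(R+\sqrt\omega)$ identifies the half-plane $\operatorname{Re}\omega>0$ with $\mathcal Q_R$.

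*Laplace representation.* By Lemma 7, $\Psi(\omega)=(q-q_0)/\omega$ is $O(|\omega|^{-3/2})$ at infinity. Hence

$$
\psi(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}\omega=b}\Psi(\omega)e^{\omega\xi}\,d\omega \tag{11}
$$

is independent of $b>0$. It is continuous, vanishes for $\xi\le0$, and is $O(e^{b\xi})$ for every $b>0$. Its Laplace transform is $\Psi$. Thus (9) holds with $\hat q(s)$ replaced by $Y(s)=q_0+\psi(s^2)$. It remains to show that $Y$ is analytic on $(0,\infty)$ and equals $\hat q$ near zero.

*Analyticity.* Fix $X$ and take $b=1$. A bounded portion of the contour in (11) contributes an entire function of $\xi$. On the remaining upper half-line, split

$$
\Psi=\frac{q^--q_0}{\omega}+\frac{q-q^-}{\omega}.
$$

The first term is holomorphic and $O(|\omega|^{-3/2})$ for large $\omega$ with $0\le\arg\omega\le\pi/2+\delta$. For $\xi>0$, rotate its half-line about its endpoint to the direction $\pi/2+\delta$. The resulting integral is analytic near every $\xi>0$.

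For the second term, use $k=\operatorname{Re}(R+\sqrt\omega)^2\ge\operatorname{Re}\omega+|\omega|^{1/2}$. For $0<\xi<X$, property (S2) lets us rotate its half-line to the positive real direction. The resulting integral is analytic near $(0,X)$.

The lower half-line is treated in the same way using $q^+$. Since $X$ is arbitrary, $\psi$ is analytic on $(0,\infty)$.

*Identification near zero.* The criterion in Lemma 6 is preserved by the change from $\eta$ to $\lambda$. So $q$ satisfies (8) in the variable $\lambda$, with coefficients $\tilde q_n$. In particular, $\hat q$ converges on some closed disc of radius $2s_0$. For all $s\ge0$,

$$
\Big|\hat q(s)\mathbf 1_{s\le s_0}-\sum_{n<K}\frac{\tilde q_ns^n}{\Gamma(1+n/2)}\Big|\le C^{K+1}s^K .
$$

Substitute $s=\lambda\sqrt\xi$ and integrate against $e^{-\xi}$. The integral of the truncated $\hat q$ then satisfies (8) with the same coefficients as $q$. Optimizing $K$ shows that the two differ by $O(e^{-c/\lambda^2})$.

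Thus the Laplace transform $E(\omega)$ of $\xi\mapsto(Y-\hat q\mathbf 1_{[0,s_0]})(\sqrt\xi)$ is $O(e^{-c\omega})$ on the positive axis. It is also bounded on $\operatorname{Re}\omega\ge1$. The Phragmén–Lindelöf principle, applied in each quadrant, shows that $e^{c\omega}E(\omega)$ is bounded on that half-plane. By the Paley–Wiener theorem, the original function vanishes on $(0,c)$. Hence $Y=\hat q$ near zero. ∎

## B Gaussian Averages Preserve Summability

Let $\Omega=\{|\operatorname{Im}h|<1\}\cup\{|\operatorname{Re}h|>1\}$. Both activations are bounded and holomorphic on $\Omega$, and satisfy $|\dot\phi(h)|\le Ce^{-|\operatorname{Re}h|}$ there. Their derivatives are polynomials in $\phi$, so they are bounded too.

For fixed real linear forms $l_i,l_{ij}$, consider the recursion

$$
h_i=u_{\mu_i}+l_i(v)+\sum_{t_j<t_i}l_{ij}(v)\,\dot\phi(h_j),\qquad u\in\mathbb C^M,\quad v\in\mathbb C^m. \tag{12}
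$$

Call $(u,v)$ *admissible* if every $h_i$ lies in $\Omega$. The admissible set is open, and the solution $h=\mathcal H(u,v)$ is holomorphic on it.

**Lemma 9.** There are $\Lambda>0$ and an open neighborhood $\mathcal V$ of $\mathbb R^m$ with the following property. The pair $(u,v)$ is admissible whenever $v\in\mathcal V$ and each $u_\mu$ either is real or satisfies $|\operatorname{Re}u_\mu|\ge\Lambda(1+|v|)$.

*Proof.* We use induction on time. As long as the earlier fields lie in $\Omega$, we have $|h_i-u_{\mu_i}|\le C_0|v|$. Take $\Lambda>C_0+1$ and put $\varepsilon=e^{-(\Lambda-C_0)(1+|v|)}$.

If $u_{\mu_i}$ has large real part, then $h_i\in\Omega$ and $|\dot\phi(h_i)|\le C\varepsilon$. If $u_{\mu_i}$ is real, then

$$
|\operatorname{Im}h_i|\le C|\operatorname{Im}v|+C|v|\max_{t_j<t_i}|\operatorname{Im}\dot\phi(h_j)|.
$$

When this is less than one, $|\operatorname{Im}\dot\phi(h_i)|\le C|\operatorname{Im}h_i|$. Iterating gives, for these indices,

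$$
|\operatorname{Im}h_i|\le[C_1(1+|v|)]^{T+1}\big(|\operatorname{Im}v|+\varepsilon\big),
$$

with $C_1$ independent of $\Lambda$. Choose $\Lambda$ so that the term containing $\varepsilon$ is below $1/4$ for all $v$. Define $\mathcal V$ by requiring the other term to be below $1/4$. This closes the induction. ∎

**Proposition 10.** Let $x=(u,\zeta)\in\mathbb R^M\times\mathbb R^m$, let $\Sigma_0$ be real and positive definite, and let $p(\eta)$ be a vector with entries in $\mathcal S$. Suppose $F(\eta,p,x,h)$ is holomorphic for $\eta$ near zero, $p$ in a ball $U$ about $p(0)$, all complex $x$, and all $h$ with entries in $\Omega$. Suppose also that on this domain

$$
|F|\le\exp\big(C(1+|x|+|\eta||x|^2)\big). \tag{13}
$$

Define

$$
H(\eta,p)=\int e^{-\frac12x^\top\Sigma_0^{-1}x}\,F\big(\eta,p,x,\mathcal H(u,\eta\zeta)\big)\,dx. \tag{14}
$$

Then $q(\eta)=H(\eta,p(\eta))$ belongs to $\mathcal S$. The same holds if $x=\zeta$ and (14) is averaged over a real vector $u$ with a fixed law.

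In particular, $\mathcal S$ is closed under sums, products and composition with holomorphic functions.

*Proof.* We may assume $m\ge1$ by adding a dummy coordinate. Let $U'$ be a smaller concentric ball. Bounded holomorphic functions of $p\in U$ are uniformly Lipschitz on $U'$.

*Step 1: property (S1).* Choose $c_0$ so that the complex ball $|v|\le c_0$ lies in $\mathcal V$. Let $H_\rho$ be (14) restricted to $|\zeta|\le c_0/\rho$. For small $\rho$, it is holomorphic and uniformly bounded on $\{|\eta|<\rho\}\times U$. For $0<\eta<\rho$, the omitted Gaussian tail is $O(e^{-c/\rho^2})$. With $p_\rho$ from Lemma 6, the functions $H_\rho(\eta,p_\rho(\eta))$ satisfy the criterion of that lemma.

*Step 2: integrating over $u$.* For small $\eta\ne0$, $p\in U$ and $v\in\mathcal V$, put $x=(u,v/\eta)$ and

$$
Z(\eta,p,v)=\int_{\mathbb R^M}e^{-\frac12x^\top\Sigma_0^{-1}x}F\big(\eta,p,x,\mathcal H(u,v)\big)\,du .
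$$

This function is holomorphic. Let $v=e^{i\beta}\bar v\in\mathcal V$ with $\bar v$ real, and put $\vartheta=\arg\eta-\beta$ and $\kappa=\cos2\vartheta$. We claim that there are constants $C,c,R_0$, independent of $v$, such that

$$
|Z|\le\exp\Big(\frac C\kappa-c\kappa\frac{|v|^2}{|\eta|^2}\Big)\qquad\text{if }|\vartheta|<\frac\pi4\text{ and }\kappa\ge R_0|\eta|. \tag{15}
$$

To prove this, deform the contour to

$$
u_\mu=\bar u_\mu-i\tan(\vartheta')\operatorname{sign}(\bar u_\mu)\big(|\bar u_\mu|-\Lambda(1+|v|)\big)_+,\qquad\bar u\in\mathbb R^M,
$$

as $\vartheta'$ moves from $0$ to $\vartheta$. Lemma 9 keeps all these contours admissible.

On each contour, $u=e^{-i\vartheta'}\bar u/\cos\vartheta'+O(1+|v|)$ and $\cos2\vartheta'\ge R_0|\eta|$. For large $R_0$ and fixed $(\eta,v)$, the integrand therefore has Gaussian decay in $\bar u$ throughout the deformation. By Stokes' theorem the integral is unchanged.

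On the final contour the Jacobian is bounded. Moreover $x=e^{-i\vartheta}\bar x+O(1+|\eta||\bar x|)$, where $\bar x=(\bar u/\cos\vartheta,\ \bar v/|\eta|)$ is real. By (13), the integrand is at most

$$
\exp\big(-c\kappa|\bar x|^2+C(1+|\bar x|+|\eta||\bar x|^2)\big).
$$

For large $R_0$, the last term is absorbed by the first. Absorbing the linear term costs $C/\kappa$. Integration over $\bar u$ gives a factor $O(\kappa^{-M/2})$, which is at most $e^{C/\kappa}$. This proves (15).

When $x=\zeta$, define $Z$ by averaging over $u$. Then (15) holds without any deformation.

*Step 3: property (S2).* In polar coordinates,

$$
H(\eta,p)=\eta^{-m}\int_0^\infty\bar Z(s)\,ds,\qquad
\bar Z(s)=s^{m-1}\int_{S^{m-1}}Z(\eta,p,se)\,de .
$$

By (10) and (15), this is holomorphic on $\mathcal Q_R\times U$ for $R\ge2R_0$. Using Lemma 7, increase $R$ so that $p(\eta)\in U'$ on $\mathcal Q_R$.

Fix $V\ge1$. Choose $0<\beta<1/10$ so that $se\in\mathcal V$ for all real unit vectors $e$ whenever $|s|\le V$ and $|\arg s|\le\beta$. Define

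$$
H^\pm(\eta,p)=\eta^{-m}\int_0^{Ve^{\pm i\beta}}\bar Z(s)\,ds .
$$

On $\mathcal W^\pm_\delta$ with $\delta\le\beta/2$, the value of $\kappa$ along this segment is bounded below. For small $\delta$, (15) and the rescaling $s\mapsto|\eta|s$ show that $H^\pm$ is bounded there.

By Cauchy's theorem, $H-H^\pm$ is the integral over the arc from $Ve^{\pm i\beta}$ to $V$ and the ray $[V,\infty)$. For $\eta\in\mathcal Q_R\cap\mathcal W^\pm_\delta$, both pieces have

$$
\kappa\ge\tfrac12\cos(2\arg\eta)=\tfrac12k|\eta|^2 .
$$

By (10), we also have $1/\kappa\le2k$, $|\eta|^{-m}\le e^{mk}$ and $k\ge1$. Hence

$$
|H-H^\pm|\le C_V\,e^{-(cV^2-C)k},
$$

where $c$ and $C$ do not depend on $V$.

Given $X$, choose $V$ with $cV^2-C\ge X$, and take $p^\pm$ from (S2). Shrink $\delta$ so that $p^\pm(\eta)\in U'$. The Lipschitz bound in $p$ shows that $q^\pm(\eta)=H^\pm(\eta,p^\pm(\eta))$ satisfies (S2). ∎

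## C Summability of the DMFT

We prove that all order parameters lie in $\mathcal S$, by induction in the order in which they are computed. Every vector below is restricted to the indices reached so far. We omit the layer index on fields.

Put $u_\mu=u_{0\mu}$ and $u'_{t\mu}=(u_{t\mu}-u_\mu)/\eta$ for $t\ge1$. Consider the Gaussian vector

$$
x'=\begin{cases}(\Delta_jr_j)_j,&\ell=1,\\(u,u',r),&1<\ell<L,\\(u,u',\epsilon),&\ell=L,\end{cases}
$$

and let $\Sigma(\eta)$ be its covariance. In the first layer, $u'=0$ and $u$ is independent of $x'$. The induction also establishes that $\Sigma(\eta)$ has a positive definite limit $\Sigma_0$ as $\eta\downarrow0$.

### C.1 Nondegeneracy in the Lazy Limit

We use a standard fact about ridge functions. If $\psi$ is smooth and not a polynomial, then the functions $\boldsymbol b\mapsto\psi(\boldsymbol b\cdot\boldsymbol x_\mu)$ are linearly independent under Assumption 1. To isolate the $\mu$th term of a relation, differentiate once for each $\nu\ne\mu$, in a direction orthogonal to $\boldsymbol x_\nu$ but not to $\boldsymbol x_\mu$.

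Suppose the current layer has convergent coefficients and $\Sigma(\eta)\to\Sigma_0\succ0$. Realize $x'$ as $\Sigma(\eta)^{1/2}$ times a fixed standard Gaussian vector. Dominated convergence gives, in $L^2$,

$$
g_j\to g^0_j=\dot\phi(u_{\mu_j})z^0_j,\qquad
\frac{\phi(h_{t\mu})-\phi(u_\mu)}\eta\to e_{t\mu}=\dot\phi(u_\mu)\Big(u'_{t\mu}+\sum_{t_j<t}C_{(t,\mu),j}(0)\,g^0_j\Big).
$$

Here $z^0_j$ is $r_j$ plus a function of $u$.

The covariance of $r$ in the layer below converges to the Gram matrix of the $g^0_j$. The covariance of $(u,u')$ in the layer above converges to the Gram matrix of $\{\phi(u_\mu),e_{t\mu}\}$. Since $\Delta^0_j\ne0$, it suffices to show that these families are linearly independent. By continuity, an almost sure relation holds on the whole support of the Gaussian variables.

*Gradients in layer $L$.* Group a relation by sample, as $\sum_\mu\dot\phi(u_\mu)Y_\mu=0$. Each $Y_\mu$ is a linear combination of the readouts seen by $\mu$. It therefore has the form

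$$
Y_\mu=l_\mu(\epsilon)+\sum_\nu\Gamma_{\mu\nu}\phi(u_\nu),
$$

with $l_\mu$ linear. Since $L\ge2$, the vector $(u,\epsilon)$ has full support.

Differentiating the part linear in $\epsilon$ with respect to $u_\mu$ gives $l_\mu=0$. For $\mu\ne\nu$, the mixed derivative in $u_\mu,u_\nu$ gives

$$
\Gamma_{\mu\nu}(\ddot\phi/\dot\phi)(u_\mu)+\Gamma_{\nu\mu}(\ddot\phi/\dot\phi)(u_\nu)=0.
$$

Since $\ddot\phi/\dot\phi$ is not constant, both coefficients vanish. Since $\phi\dot\phi$ is not constant, the diagonal coefficients vanish too. Thus every $Y_\mu=0$, and Assumption 2(b) makes the relation trivial.

*Gradients below layer $L$.* The vector $r$ is nondegenerate and independent of $u$. The variable $r_j$ occurs only in $g^0_j$, with coefficient $\dot\phi(u_{\mu_j})>0$. This gives independence.

*Features in layer 1.* Consider a relation $\sum\beta_\mu\phi(u_\mu)+\sum\beta_{t\mu}e_{t\mu}=0$. Suppose $t$ is the latest time with some $\beta_{t\mu}\ne0$. For $j=(t-1,\nu)\in J$, the coefficient of $r_j$ must vanish:

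$$
\Delta^0_j\,\dot\phi(u_\nu)\sum_\mu\beta_{t\mu}K^x_{\mu\nu}\dot\phi(u_\mu)=0.
$$

Ridge independence gives $\beta_{t\mu}K^x_{\mu\nu}=0$ for all $\nu\in\mathsf b_{t-1}$. Assumption 1 then gives $\beta_{t\mu}=0$ for all $\mu$, a contradiction. Ridge independence also gives $\beta_\mu=0$.

*Features above layer 1.* The variable $u'_{t\mu}$ occurs only in $e_{t\mu}$, with a positive coefficient. The remaining functions $\phi(u_\mu)$ are linearly independent because $u$ has full support.

### C.2 The Change of Variables

The entries of $\Sigma$ are polynomials in earlier order parameters and errors, divided by $1$, $\eta$ or $\eta^2$. They are bounded as $\eta\downarrow0$, so they lie in $\mathcal S$ by Lemma 7. The same holds for $(\Sigma-\Sigma_0)/\eta$ and $(C-C(0))/\eta$. Let $p$ collect these quotients together with $C$, $D$ and $\Delta$.

For $\ell\ge2$, define

$$
b_i=\sum_{t_j<t_i}\dot\phi(h_j)\Big[(C_{ij}-C_{ij}(0))r_j+C_{ij}\sum_{i'}D_{ji'}\phi(h_{i'})\Big],\qquad
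\tilde u_i=u'_i+b_i .
$$

For $t_i\ge1$, equation (4) becomes

$$
h_i=u_{\mu_i}+\eta\tilde u_i+\sum_{t_j<t_i}C_{ij}(0)(\eta r_j)\dot\phi(h_j).
$$

This is (12) with $v=\eta\zeta$, where $\zeta=(\tilde u,r)$, or $\zeta=(\tilde u,\epsilon)$ in the last layer. Put $x=(u,\zeta)$, and extend $b$ by zero on the coordinates other than $\tilde u$.

For $\ell=1$, put $x_j=\zeta_j=\Delta_jz_j$ and $b_j=\Delta_j\sum_iD_{ji}\phi(h_i)$. Then

$$
h_i=u_{\mu_i}+\sum_{t_j<t_i}K^x_{\mu_i\mu_j}(\eta\zeta_j)\dot\phi(h_j), \tag{16}
$$

which again has the form (12).

In both cases $x=x'+b$, and each shifted coordinate depends only on unshifted or earlier coordinates. The change of variables is therefore a bijection with Jacobian one. The density of $x$, conditional on $u$ in layer 1, is

$$
\det(2\pi\Sigma)^{-1/2}\exp\big(-\tfrac12(x-b)^\top\Sigma^{-1}(x-b)\big).
$$

Now treat $\eta,p,x,h$ as independent complex variables, with the entries of $h$ in $\Omega$. Write $\Sigma-\Sigma_0$ and $C-C(0)$ as $\eta$ times entries of $p$. Then $\Sigma^{-1}=\Sigma_0^{-1}+O(\eta)$ and $|b|=O(1+|\eta||x|)$. The ratio of the density to $e^{-x^\top\Sigma_0^{-1}x/2}$ is holomorphic and satisfies (13).

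Every quantity averaged in (6) is a polynomial in $\eta$, $p$, $\phi(h)$ and the fields $z$ or $w$. For the responses, this follows by differentiating the finite recursion (4), and the derivative defining $A$ is divisible by $\eta$. In layer 1 we substitute $z_j=\zeta_j/\Delta_j$, which is holomorphic because $\Delta^0_j\ne0$. Multiplying by these polynomials preserves (13).

Proposition 10 now puts the new order parameters in $\mathcal S$. The new errors are analytic functions of the predictions, so they also lie in $\mathcal S$. This closes the induction, and Proposition 8 gives Theorem 2(i) and (ii).

For real $\eta$ near zero, every derivative in $(\eta,p)$ of the integrand in (14) has Gaussian decay. The coefficients $q_n$ can therefore be computed by expanding under the integral at $\eta=0$, as stated in Section 4.1. ∎

## D Analyticity at Finite Richness

Assumption 2(a) and part (i) give $\eta_*>0$. We follow the recursion again on $(0,\eta_*)$. We show that each order parameter is analytic, and that $\Phi^\ell$ for $\ell\ge1$ and $G^\ell$ for $\ell\ge2$ are positive definite.

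*Analyticity.* For $\ell\ge2$, integrate over $(h,r)$, with $\epsilon$ in place of $r$ in the last layer. The map $h\mapsto u=h-\eta Cg$ is triangular with Jacobian one. The density is thus a nondegenerate Gaussian density evaluated at $(h-\eta Cg,r)$.

At real parameters, $|h|\le O(1)(1+|u|+|r|)$, so this density has Gaussian decay in $(h,r)$. A small complex change of parameters alters its exponent by an arbitrarily small multiple of $1+|h|^2+|r|^2$. The averages (6) are therefore holomorphic in the parameters nearby.

In layer 1, integrate over $u$ and $v_j=\eta\Delta_jz_j$. By (16), $h$ is a function of $(u,v)$ that involves no varying parameters. Conditional on $u$, the density of $v$ is a Gaussian density with a bounded shift. Its covariance $(\eta^2\Delta_jG^2_{jj'}\Delta_{j'})$ is positive definite because $0<\eta<\eta_*$. The same domination applies.

*Positive definiteness.* These densities are everywhere positive. For $\ell\ge2$, the coordinates of $h$ vary freely, so $\Phi^\ell\succ0$. For $1<\ell<L$, the coordinates of $(h,z)$ vary freely, so $G^\ell\succ0$.

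For $\Phi^1$, consider a relation $\sum\beta_i\phi(h_i)=0$ whose latest time is $t$. If $t=0$, ridge independence excludes it. Otherwise, differentiate in $v_{(t-1,\nu)}$ at $v=0$. This gives $\sum_\mu\beta_{t\mu}K^x_{\mu\nu}\dot\phi(u_\mu)=0$ for all $\nu\in\mathsf b_{t-1}$, which is excluded as in Appendix C.1.

For $G^L$, consider a relation $\sum\beta_jw_{t_j}\dot\phi(h_j)=0$ whose latest time is $t$. Nothing at time zero depends on $\eta$, so Appendix C.1 excludes $t=0$. For $t\ge1$, choose $j$ with $t_j=t$ and $\beta_j\ne0$. Differentiating in $h_j$ gives $w_t\equiv0$. But $w_1$ does not depend on $\eta$ and is nonzero by Assumption 2(b). For $t\ge2$, the readout $w_t$ contains terms $\Delta_{j'}\phi(h_{j'})$ with $t_{j'}=t-1$ and $\Delta_{j'}\ne0$. Both cases give a contradiction.

This proves Theorem 2(iii). ∎

*Proof of Corollary 4.* A Gaussian average of a continuous function of polynomial growth is continuous in the covariance, including at singular covariances. The integrands in (6) are also continuous in their parameters, with locally uniform polynomial bounds. By induction, every order parameter is continuous in $\tau\ge0$. For $\tau>0$, apply Theorem 2 and case 1 of Proposition 1. ∎

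## E Training Protocols and Divergence

### E.1 Proof of Proposition 1

Ridge independence makes the initial first-layer kernel positive definite. Full support then gives the same in every layer. Hence $\epsilon_0,\phi(u^L_1),\dots,\phi(u^L_P)$ are linearly independent, which justifies the description of Assumption 2(b) at $\tau=0$. Logistic errors never vanish, so part (a) holds in cases 1 and 2.

*Case 1.* We have $w^0_0\ne0$, and each later readout contains a new independent Gaussian.

*Case 2.* The map $(\alpha_j)\mapsto(\Delta^0_j)$ is a triangular diffeomorphism onto an open orthant. It therefore suffices to treat the errors as free variables.

At the first visit to a sample, $(\sigma,c_t)$ is nonzero almost everywhere. Between consecutive visits, $c_t$ changes by a vector with $P$ new free coordinates. There are at most $P-1$ such changes. Each lies outside the span of the preceding vectors almost everywhere.

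*Case 3.* Restrict $K^L$ to the training inputs. Counting the initial step when the readout starts at zero, the successive errors are $\alpha(\mathrm{Id}-\alpha K^L)^ty$ for $t=0,1,\dots$. Each coordinate is a nonzero linear form in $y$, which gives (a) almost everywhere.

Almost every $y$ has a nonzero component in each eigenspace. A Vandermonde determinant then shows that the first $T$ error vectors are linearly independent. This gives (b). ∎

### E.2 Proof of Proposition 5

Since $a=0$, backward induction shows that the responses $B^\ell$ vanish at time zero. Each is either zero or of the form $\langle\ddot\phi(u)r\rangle$, with $r$ centered and independent of $u$. Therefore

$$
q(\eta)=\big\langle\phi\big(u+\eta s\,\dot\phi(u)\epsilon\big)\,\phi(u)\big\rangle,
$$

where $s\ne0$ is a constant and $\epsilon$ is a standard Gaussian independent of $u$. Let $\varrho$ be the Gaussian density of $u$. For even $n\ge2$,

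$$
q_n=s^n(n-1)!!\,m_n,\qquad
m_n=\frac1{n!}\int\phi^{(n)}(u)\,\dot\phi(u)^n\phi(u)\varrho(u)\,du .
$$

The partial fraction expansion of tanh and the symmetry $u\mapsto-u$ give

$$
m_n=2\sum_{k\ge0}\int_{\mathbb R}\frac{\operatorname{sech}^{2n}(u)\tanh(u)\,\varrho(u)}{\big(u-i\pi(k+\frac12)\big)^{n+1}}\,du .
$$

Let $b\in(0,\pi/2)$ solve $(2b+\pi)\tan b=1$, and shift the contour to $\operatorname{Im}u=-b$. On this line, $|\cosh u|^2=\sinh^2(\operatorname{Re}u)+\cos^2b$. The function

$$
\Theta(u)=\frac{\operatorname{sech}^2u}{u-i\pi/2}
$$

therefore has a unique maximum of its modulus on the line, at $u=-ib$. At this point,

$$
(\log\Theta)'=0,\qquad(\log\Theta)''=-2\sec^2b-(b+\pi/2)^{-2}<0 .
$$

The remaining factor $\tanh(u)\varrho(u)/(u-i\pi/2)$ is nonzero there. The terms with $k\ge1$ sum to an exponentially smaller quantity. Laplace's method gives $|m_n|\sim c\,n^{-1/2}|\Theta(-ib)|^n$ with $c>0$. Since $((n-1)!!)^{1/n}\sim\sqrt{n/e}$, the claim follows. ∎
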